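\documentclass[aps,prx,reprint]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Lin}{\mathsf{L}}
\newcommand{\Den}{\mathsf{D}}
\newcommand{\gad}{\gamma^{\mathrm{ad}}}
\newcommand{\gpd}{\gamma^{\mathrm{pd}}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Echo State and Fading Memory Properties of Dephasing Quantum Reservoirs: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum reservoir computing (QRC) needs dynamics that forget both the initial state and the remote past of the input. Song, Yang, Fan, and Tanaka showed that pure dephasing guarantees these echo state and fading memory properties for driven XYZ reservoirs, at every positive evolution time and with or without amplitude damping. Their proof relies on the general theory of irreducible quantum Markov semigroups. In this work, we prove the result in full from a single differentiation. Dephasing forces the kernel of an evolved state to be spanned by computational basis vectors, and the Hamiltonian forces a nonzero kernel to grow backward in time. A kernel of maximal dimension must therefore be zero. The argument uses no algebraic criterion, Perron--Frobenius theory, or long-time limit. It applies to every Hamiltonian whose off-diagonal entries connect the computational basis, including an XX chain driven at only one site. Short proofs of the accompanying results on stationary states are also given.
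\end{abstract}
\maketitle

\section{Introduction}

In reservoir computing, a time series drives a fixed dynamical system and a readout is trained on the response~\cite{jaeger}. Two properties make this procedure meaningful. The echo state property (ESP) says that the input history determines the reservoir state, and the fading memory property (FMP) says that this dependence is continuous~\cite{grigoryeva}. Quantum reservoir computing (QRC), introduced by Fujii and Nakajima~\cite{fujii}, takes the reservoir to be a quantum system.

Noise is a natural source of both properties. Mart\'{\i}nez-Pe\~na and Ortega derived them from strict contractivity of the reservoir channels~\cite{martinez}, and Sannia et al.\ obtained them from amplitude damping when the input is encoded in the Hamiltonian~\cite{sannia}. Song et al.\ then treated pure dephasing~\cite{song}. Their main theoretical result concerns XYZ reservoirs in which every qubit is dephased and is subject to a nonzero field in the $xy$ plane. The reservoir channels are then strictly positive for every positive evolution time, so the ESP and the FMP hold without a mixing time.

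The substance of that result is strict positivity, which Ref.~\cite{song} reaches in three stages. First, an average over Pauli operators shows that the jump operators and the effective Hamiltonian generate the full matrix algebra. Second, the criterion of Zhang and Barthel gives irreducibility~\cite[Theorem~5.2]{zhang}. Third, irreducibility is converted into strict positivity by an equivalence theorem~\cite[Theorem~4.2]{fagnola}, also found in Wolf's notes~\cite[Proposition~7.5]{wolf}. Most of the work lies in this last stage. In the treatment of Fagnola and Girotti, one obtains a unique faithful stationary state, controls the peripheral spectrum by the Perron--Frobenius theorem, deduces full rank at large times, and returns to small times through a formula for the support in terms of iterated commutators.

Other available criteria do not cover the result. Yoshida gave a short argument for faithfulness and uniqueness, but it concerns stationary states only~\cite{yoshida}. Jak\v{s}i\'c et al.\ proved strict positivity when the jump operators alone are irreducible~\cite{jaksic}, whereas damping and dephasing share an eigenvector. Wolff et al.\ characterized the dissipators that contract under every Hamiltonian~\cite{wolff}, and pure dephasing is not one of them.

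Here we replace all three stages by one elementary argument, which follows the kernel of the state backward in time. The only fact about open systems that we assume is that a Lindblad equation maps density operators to density operators.

Section~\ref{sec:model} describes the reservoir. Section~\ref{sec:esp} states the main theorem and the results on stationary states, and Sec.~\ref{sec:conclusion} summarizes. Appendix~\ref{app:proofs} contains the proofs, with the new argument in Appendix~\ref{app:main}.

\section{QRC model}
\label{sec:model}

\subsection{Quantum reservoir}

Let $\mathcal X=(\mathbb C^2)^{\otimes N}$. We write $\Lin(\mathcal X)$ for its linear operators and $\Den(\mathcal X)$ for its density operators, also called states. The symbols $A\succeq0$ and $A\succ0$ mean positive semidefinite and positive definite, and a state $\rho\succ0$ is called faithful. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The computational basis consists of the vectors $|a\rangle$ with $a\in\{0,1\}^N$. On each qubit, $Z=|1\rangle\langle1|-|0\rangle\langle0|$, $\sigma^+=(X+iY)/2=|1\rangle\langle0|$, and $\sigma^-=|0\rangle\langle1|$.

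The jump operators $L_\mu$ are $\sqrt{\gad_j}\,\sigma_j^-$ and $\sqrt{\gpd_j}\,Z_j$ for $j=1,\ldots,N$, with nonnegative rates. For a Hamiltonian $H$, the Lindblad generator is
\begin{equation}
\begin{aligned}
\mathcal L(A)&=-KA-AK^\ast+\sum_\mu L_\mu AL_\mu^\ast,\\
K&=iH+\frac12\sum_\mu L_\mu^\ast L_\mu .
\end{aligned}
\label{eq:generator}
\end{equation}
For $t\ge0$, the map $e^{t\mathcal L}$ is a quantum channel and hence preserves $\Den(\mathcal X)$~\cite{gks,lindblad}. Each $L_\mu^\ast L_\mu$ is diagonal, so
\begin{equation}
\langle b|K^\ast|a\rangle=-i\langle b|H|a\rangle
\qquad(a\ne b).
\label{eq:offdiagonal}
\end{equation}

The XYZ Hamiltonians of Ref.~\cite{song} are
\begin{equation}
\begin{aligned}
H={}&\sum_{j<k}\bigl(J^x_{jk}X_jX_k+J^y_{jk}Y_jY_k+J^z_{jk}Z_jZ_k\bigr)\\
&+\sum_j\bigl(h_j^xX_j+h_j^yY_j+h_j^zZ_j\bigr),
\end{aligned}
\label{eq:xyz}
\end{equation}
with real coefficients. Couplings may vanish, so any interaction graph is allowed.

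\subsection{Input and readout}

Inputs $\mathbf u$ lie in a nonempty compact set $D\subset\mathbb R^{N_{\mathrm u}}$ and enter through a Hamiltonian $H_{\mathbf u}$ that depends continuously on $\mathbf u$. With $\mathcal L_{\mathbf u}$ the corresponding generator and $\Delta t>0$, the state is updated by
\begin{equation}
\rho[n]=T_{\mathbf u[n]}(\rho[n-1]),
\label{eq:update}
\end{equation}
where $T_{\mathbf u}=e^{\Delta t\,\mathcal L_{\mathbf u}}$. The principal example in Ref.~\cite{song} is the XX chain
\begin{equation}
\begin{aligned}
H_{\mathbf u}={}&J\sum_{j=1}^{N-1}(X_jX_{j+1}+Y_jY_{j+1})\\
&+\sum_{j=1}^N\bigl(h_{\mathrm z}Z_j+(W^{\mathrm{in}}\mathbf u)_jX_j\bigr),
\end{aligned}
\label{eq:xx}
\end{equation}
where $W^{\mathrm{in}}$ is a fixed real matrix. The readout is a continuous function of $\rho[n]$, so it is enough to study the states.

\section{Echo state and fading memory properties}
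\label{sec:esp}

This section has three parts. Subsection~\ref{subsec:general} recalls the standard passage from strict positivity to the ESP and the FMP. Subsection~\ref{subsec:dephasing} establishes strict positivity under dephasing. Subsection~\ref{subsec:stationary} treats the stationary states and is not needed for the main theorem.

\subsection{Strictly positive QRC systems}
\label{subsec:general}

\begin{definition}[Strict positivity, ESP, and FMP]
Let $(T_{\mathbf u})_{\mathbf u\in D}$ be a continuous family of channels.
\begin{enumerate}
\item[(i)] A channel $T_{\mathbf u}$ is \emph{strictly positive} if $T_{\mathbf u}(\rho)\succ0$ for every state $\rho$.
\item[(ii)] The family has the \emph{ESP} if, for each sequence $(\mathbf u[n])_{n\le0}$ in $D$, exactly one sequence of states $(\rho[n])_{n\le0}$ satisfies Eq.~\eqref{eq:update}.
\item[(iii)] It has the \emph{FMP} if, in addition, the map from input sequences to state sequences is continuous in the product topologies.
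\end{enumerate}
\end{definition}

For sequences with values in a fixed compact set, the product topology is that of any weighted supremum norm whose positive weights decrease to zero in the past~\cite{grigoryeva}. Thus (iii) is the usual FMP, for all such weights at once.

\begin{proposition}[Consequences of strict positivity]
\label{prop:general}
Let $(T_{\mathbf u})_{\mathbf u\in D}$ be a continuous family of strictly positive channels. There is a constant $c\in[0,1)$ such that
\begin{equation}
\|T_{\mathbf u}(\rho)-T_{\mathbf u}(\eta)\|_1\le c\,\|\rho-\eta\|_1
\label{eq:contraction}
\end{equation}
for all $\mathbf u\in D$ and all states $\rho,\eta$. Moreover, the family has the ESP and the FMP.
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:general}.
\end{proof}

This proposition and its proof are known, and we include them for completeness. The estimate is Doeblin's minorization argument, whose quantum form can be found in Ref.~\cite{accardi}. For a single input it is Theorem~III.3 of Ref.~\cite{song}. The last assertion is the contraction criterion of Refs.~\cite{grigoryeva,martinez}.

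\subsection{QRC systems with pure dephasing}
\label{subsec:dephasing}

Only one feature of the Hamiltonian will matter.

\begin{definition}[Connected Hamiltonian]
Distinct strings $a,b\in\{0,1\}^N$ are \emph{neighbors} for $H$ if $\langle b|H|a\rangle\ne0$. We call $H$ \emph{connected} if the resulting graph on $\{0,1\}^N$ is connected.
\end{definition}

If $a$ and $b$ differ only at site $j$, the Hamiltonian in Eq.~\eqref{eq:xyz} has $\langle b|H|a\rangle=h_j^x\pm ih_j^y$, since no other term flips exactly that bit. The hypothesis of Ref.~\cite{song},
\begin{equation}
(h_j^x)^2+(h_j^y)^2>0\quad\text{for every }j,
\label{eq:field}
\end{equation}
therefore makes every single bit flip an edge, and $H$ is connected.

\begin{theorem}[Pure dephasing ensures the ESP and the FMP]
\label{thm:main}
Let $\gpd_j>0$ and $\gad_j\ge0$ for every $j$. Suppose that $H_{\mathbf u}$ is connected for every $\mathbf u\in D$, as is the case for XYZ Hamiltonians satisfying Eq.~\eqref{eq:field}. Then, for every $\Delta t>0$:
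\begin{enumerate}
\item[\textnormal{(i)}] Each $T_{\mathbf u}=e^{\Delta t\,\mathcal L_{\mathbf u}}$ is strictly positive.
\item[\textnormal{(ii)}] Equation~\eqref{eq:contraction} holds with a common $c<1$, and the reservoir has the ESP and the FMP.
\item[\textnormal{(iii)}] Each $\mathcal L_{\mathbf u}$ has a unique stationary state $\rho_{\mathbf u}$. It is faithful, and $e^{t\mathcal L_{\mathbf u}}(\eta)\to\rho_{\mathbf u}$ as $t\to\infty$ for every state $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The closest earlier argument is that of Yoshida~\cite[Lemma~2]{yoshida}, who tests the stationary equation on a kernel vector. For a state that moves, we let the test vector move as well. The resulting identity, Eq.~\eqref{eq:monotone}, is the differential form of the standard expansion in quantum jumps. It also expresses the known fact that the rank of the state cannot decrease~\cite{baumgartner}. Our contribution is to combine it with the basis selected by dephasing and with a kernel of maximal dimension, which yields full rank at all positive times in one step. Graph connectivity has been used before to study uniqueness of stationary states~\cite{seltmann}.

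Connectedness is weaker than Eq.~\eqref{eq:field}. In the chain of Eq.~\eqref{eq:xx} with $J\ne0$, the coupling exchanges adjacent unequal bits. Any bit can thus be carried to a driven site, flipped, and carried back. Hence Theorem~\ref{thm:main} needs only one nonzero component of $W^{\mathrm{in}}\mathbf u$ for each input.

Without amplitude damping, connectedness is also necessary. The projection onto each component of the graph commutes with $H$ and with all $Z_j$, so different components carry different stationary states. We also recall that, without damping, the unique state sequence in (ii) is constantly $I/2^N$. Damping is needed for lasting dependence on the input~\cite{martinez,song}.

The algebraic statement in Proposition~III.11 of Ref.~\cite{song} is not used here, but it is quickly recovered. The algebra generated by $K$ and the $Z_j$ contains each $|a\rangle\langle a|$. For neighbors $a,b$, it therefore contains
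\[
|b\rangle\langle b|K|a\rangle\langle a|=i\langle b|H|a\rangle\,|b\rangle\langle a|\ne0 .
\]
Products along paths give all matrix units, so the algebra is $\Lin(\mathcal X)$.

\subsection{Stationary states}
\label{subsec:stationary}

The next two lemmas contain Lemmas~III.12 and~III.13 of Ref.~\cite{song}. They are phrased in terms of common stationary states, so uniqueness need not be assumed.

\begin{lemma}[Changing the drive]
\label{lem:drive}
Let $\mathcal L_1$ and $\mathcal L_2$ have the same jump operators and arbitrary Hamiltonians $H$ and $H+V$.
\begin{enumerate}
\item[\textnormal{(i)}] A stationary state $\rho$ of $\mathcal L_1$ is stationary for $\mathcal L_2$ exactly when $[V,\rho]=0$.
\item[\textnormal{(ii)}] Let $V=\sum_j(w_j\sigma_j^++\overline w_j\sigma_j^-)$ with every $w_j\ne0$. If $\gad_j+\gpd_j>0$ for every $j$ and $\gad_j>0$ for some $j$, then $\mathcal L_1$ and $\mathcal L_2$ have no common stationary state.
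\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:drive}.
\end{proof}

A change of the fields in the $xy$ plane corresponds to $w_j=\Delta h_j^x-i\Delta h_j^y$. Thus drives that differ at every site have different stationary states. If all qubits are dephased, damping at one site is enough for this conclusion.

\begin{lemma}[Adding pure dephasing]
\label{lem:dephasing}
Let $\mathcal L_2$ have $\gad_j>0$ for every $j$, and obtain $\mathcal L_1$ from it by deleting the dephasing terms. Write $|\mathbf0\rangle=|0\cdots0\rangle$.
\begin{enumerate}
\item[\textnormal{(i)}] A stationary state $\rho$ of $\mathcal L_1$ is stationary for $\mathcal L_2$ exactly when it commutes with each $Z_j$ for which $\gpd_j>0$.
\item[\textnormal{(ii)}] If every $\gpd_j>0$, the only possible common stationary state is $|\mathbf0\rangle\langle\mathbf0|$. It is stationary exactly when $|\mathbf0\rangle$ is an eigenvector of $H$.
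\item[\textnormal{(iii)}] For Eq.~\eqref{eq:xyz}, this last condition holds exactly when $h_j^x=h_j^y=0$ for all $j$ and $J_{jk}^x=J_{jk}^y$ for all $j<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:dephasing}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have given a direct proof of the result of Song et al.\ that pure dephasing ensures the ESP and the FMP at every positive evolution time. Strict positivity is read off from the master equation, and relaxation to a faithful state follows from it, which reverses the order of the earlier argument. The same proof covers all connected Hamiltonians, and this class cannot be enlarged in the absence of damping. The simplification relies on dephasing at every site, so it does not replace the general theory for arbitrary irreducible semigroups. As in Ref.~\cite{song}, the contraction constant comes from compactness and is not explicit.

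\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:general}}
\label{app:general}

\begin{proof}
The least eigenvalue of $T_{\mathbf u}(\rho)$ is positive and continuous on the compact set $D\times\Den(\mathcal X)$. Let $\varepsilon>0$ be its minimum and put $c=1-2^N\varepsilon\in[0,1)$. Given states $\rho,\eta$, the spectral theorem gives $\rho-\eta=r(\rho_+-\rho_-)$ with states $\rho_\pm$ and $2r=\|\rho-\eta\|_1$. Both operators $T_{\mathbf u}(\rho_\pm)-\varepsilon I$ are positive semidefinite with trace $c$, so their difference has trace norm at most $2c$. Multiplying by $r$ gives Eq.~\eqref{eq:contraction}.

For an input sequence, put $T_{n,m}=T_{\mathbf u[n]}\cdots T_{\mathbf u[n-m+1]}$. The nonempty compact sets $T_{n,m}(\Den(\mathcal X))$ decrease with $m$ and have diameter at most $2c^m$. They meet in a single state $\rho[n]$, and for any fixed state $\eta$,
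\begin{equation}
\|T_{n,m}(\eta)-\rho[n]\|_1\le2c^m .
\label{eq:uniform}
\end{equation}
Letting $m\to\infty$ in $T_{n,m+1}(\eta)=T_{\mathbf u[n]}(T_{n-1,m}(\eta))$ gives Eq.~\eqref{eq:update}. The $n$th term of any solution lies in all the sets above and so equals $\rho[n]$. This is the ESP. By Eq.~\eqref{eq:uniform}, each $\rho[n]$ is a uniform limit of continuous functions of finitely many inputs, which gives the FMP.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix an input and a state $\rho$, and write $\rho_t=e^{t\mathcal L}(\rho)$. Let $t>0$ and $v\in\ker\rho_t$. For $0\le s\le t$, set $v_s=e^{-(t-s)K^\ast}v$ and $f(s)=\langle v_s|\rho_s|v_s\rangle$. Since $\dot v_s=K^\ast v_s$, Eq.~\eqref{eq:generator} gives
\begin{equation}
\begin{aligned}
f'(s)&=\langle v_s|\bigl(K\rho_s+\mathcal L(\rho_s)+\rho_sK^\ast\bigr)|v_s\rangle\\
&=\sum_\mu\bigl\|\rho_s^{1/2}L_\mu^\ast v_s\bigr\|^2 .
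\end{aligned}
\label{eq:monotone}
\end{equation}
Thus $f$ is nonnegative and nondecreasing with $f(t)=0$, so $f$ and $f'$ vanish on $[0,t]$. From $f=0$ we obtain
\begin{equation}
e^{-\tau K^\ast}\ker\rho_t\subseteq\ker\rho_{t-\tau}
\qquad(0\le\tau\le t).
\label{eq:backward}
\end{equation}
From $f'(t)=0$ and $\gpd_j>0$ we obtain $Z_jv\in\ker\rho_t$ for every $j$. The projection $|a\rangle\langle a|$ is a product of factors $(I\pm Z_j)/2$, so it also preserves $\ker\rho_t$. Hence, for every $t>0$,
\begin{equation}
v\in\ker\rho_t,\ \ \langle a|v\rangle\ne0
\quad\Longrightarrow\quad a\in S_t,
\label{eq:basis}
\end{equation}
where $S_t=\{a\in\{0,1\}^N:\rho_t|a\rangle=0\}$.

Now choose $t>0$ for which the integer $|S_t|\le2^N$ is largest. By Eq.~\eqref{eq:offdiagonal}, for small enough $\tau\in(0,t)$, the matrix
\[
e^{-\tau K^\ast}=I-\tau K^\ast+O(\tau^2)
\]
has a nonzero $(b,a)$ entry whenever $b$ equals $a$ or is a neighbor of $a$. For $a\in S_t$, Eq.~\eqref{eq:backward} places $e^{-\tau K^\ast}|a\rangle$ in $\ker\rho_{t-\tau}$. By Eq.~\eqref{eq:basis}, $S_{t-\tau}$ then contains $S_t$ together with all its neighbors. Maximality forces these neighbors to lie in $S_t$. As $H$ is connected, $S_t$ is empty or is all of $\{0,1\}^N$, and the latter would give $\rho_t=0$. So $S_t$ is empty, and by maximality so is $S_s$ for every $s>0$. Equation~\eqref{eq:basis} gives $\ker\rho_s=\{0\}$ for every $s>0$, which is (i).

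Statement (ii) follows from (i) and Proposition~\ref{prop:general}.

For (iii), the contraction $T_{\mathbf u}$ has a unique fixed state $\rho_{\mathbf u}$, which is faithful by (i). Each $e^{t\mathcal L_{\mathbf u}}$ commutes with $T_{\mathbf u}$ and hence also fixes $\rho_{\mathbf u}$. Finally, Eq.~\eqref{eq:contraction} gives $\|e^{t\mathcal L_{\mathbf u}}(\eta)-\rho_{\mathbf u}\|_1\le2c^m$ for every state $\eta$, every integer $m\ge1$, and all $t\ge m\,\Delta t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drive}}
\label{app:drive}

\begin{proof}
Statement (i) holds because $\mathcal L_2-\mathcal L_1=-i[V,\cdot\,]$.

For (ii), suppose that $\rho$ is a common stationary state, with largest eigenvalue $\lambda$. Put $A=\lambda I-\rho\succeq0$, and let $P\ne0$ be the orthogonal projection onto $\ker A$. By (i), $P$ commutes with $V$. Since
\begin{equation}
[\sigma_j^+,V]=\overline w_jZ_j,
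\label{eq:commutator}
\end{equation}
we get $\Tr(PZ_j)=0$ for every $j$. Also, $\mathcal L_1(A)=\lambda\mathcal L_1(I)=-\lambda\sum_j\gad_jZ_j$. Using $AP=PA=0$ in Eq.~\eqref{eq:generator}, we find
\[
0=\Tr\bigl(P\mathcal L_1(A)\bigr)=\sum_\mu\bigl\|A^{1/2}L_\mu^\ast P\bigr\|_2^2 .
\]
Thus $\ker A$ is invariant under every $L_\mu^\ast$, as well as under $V$. It is then invariant under each $Z_j$, directly if $\gpd_j>0$ and by Eq.~\eqref{eq:commutator} if $\gad_j>0$. So it is spanned by computational basis vectors. Since $V$ is connected and $P\ne0$, it contains all of them, and $A=0$. This contradicts $\mathcal L_1(A)=-\lambda\sum_j\gad_jZ_j\ne0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dephasing}}
\label{app:dephasing}

\begin{proof}
The map $\mathcal L_2-\mathcal L_1$ multiplies the entry $\langle a|\rho|b\rangle$ by $-2\sum_{j:\,a_j\ne b_j}\gpd_j$. It annihilates $\rho$ exactly when $\langle a|\rho|b\rangle=0$ for all $a,b$ that differ at a dephased site. This is (i).

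If every site is dephased, a common stationary state $\rho$ is therefore diagonal, and $[H,\rho]$ has zero diagonal. Among the strings with $\langle a|\rho|a\rangle>0$, choose $a$ with the most ones. No populated string decays to $a$, so
\[
0=\langle a|\mathcal L_1(\rho)|a\rangle=-\langle a|\rho|a\rangle\sum_j\gad_ja_j .
\]
Hence $a=\mathbf0$ and $\rho=|\mathbf0\rangle\langle\mathbf0|$. On this state both generators reduce to $-i[H,\rho]$, which gives (ii).

For Eq.~\eqref{eq:xyz}, the part of $H|\mathbf0\rangle$ orthogonal to $|\mathbf0\rangle$ is
\[
\sum_j(h_j^x-ih_j^y)\sigma_j^+|\mathbf0\rangle
+\sum_{j<k}(J_{jk}^x-J_{jk}^y)\sigma_j^+\sigma_k^+|\mathbf0\rangle .
\]
The basis vectors in these sums are distinct, and (iii) follows.
\end{proof}

\end{document}
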